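# From Value-Based to Policy-Based Guarantees: The Price of a Black-Box Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framework of Guo, Hu, Xu and Zhang for learning mean-field games accepts any subroutine with a value-based or a policy-based guarantee, and shows that the second guarantee yields the first. This paper studies the converse. Consider a Markov decision process with $m$ state-action pairs and effective horizon $H$. A subroutine estimates optimal Q-functions within $\epsilon$, and may be called $q$ times with modified rewards and restricted actions. For $\epsilon\lesssim m^{-1/2}$ and $q\gtrsim m^2\log(mH)$, the best guaranteed policy loss is shown to be $\epsilon\min\{H,\,1+\sqrt{m/\log q}\}$, up to one logarithmic factor. Hence the horizon factor lost by greedy and softmax policies is unavoidable in large models and removable in small ones. For polynomially small target accuracy, a loss of $O(\epsilon\sqrt{m\log(mH)})$ is attained in polynomially many steps.

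## 1. Introduction

**Motivating example.** A firm runs a machine that moves among many operating modes. In each mode it chooses one of two service procedures, and one of them makes a breakdown slightly less likely. The firm has a tool that estimates optimal long-run profits within $\epsilon$. No single choice matters by more than $\epsilon$, so the tool cannot rank the procedures. However, the choice recurs for about $H$ periods, and poor choices together cost about $H\epsilon$.

The firm can also pose hypothetical problems to the tool, forbidding some procedures or subsidizing others. How good a policy can it extract from the answers?

**Our work.** This question comes from the two interfaces defined by Guo, Hu, Xu and Zhang [1]. A value-based guarantee promises an accurate Q-function, and a policy-based guarantee promises a nearly optimal policy. Lemma 3 of [1] passes from policies to values at the same accuracy. In the other direction, their algorithms apply a smoothed argmax to the estimated Q-function, which can multiply the error by $H$.

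We determine the price of this direction, up to a logarithmic factor, among all conversions that leave the dynamics unchanged.

- Every conversion with $q$ calls loses $\Omega(\epsilon\min\{H,1+\sqrt{m/\log q}\})$. Additional simulator samples do not help until there are about enough to solve the problem from scratch (Theorem 1).
- An elimination algorithm matches this bound, from roughly $m^2$ calls up to exponentially many (Theorem 2 and Corollary 1).
- A second algorithm attains loss $O(\epsilon\sqrt{m\log(mH)})$ efficiently (Theorem 3). It replaces a nonconvex search for informative policies by numerical differentiation of the subroutine's own answers.

Thus, with polynomially many calls, the greedy policy is essentially optimal when $m\gg H^2$ and far from optimal when $m\ll H^2$.

**Related works.** The greedy loss $O(H\epsilon)$ is due to Singh and Yee [2], and is tight for that rule [3]. The sample-optimal methods of [4, 5, 6] avoid it by analyzing particular estimators. Graur, Sidford and Tu [7] reduce exact planning to approximate planning, with a known model and adjustable accuracy. We know of no earlier bounds for general conversions at a fixed accuracy.

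The closest analogue is learning with misspecified linear features. There, errors are amplified by the square root of the dimension in bandits [8, 9], and by a further horizon factor in discounted MDPs [10]. The features in those works are given. Here they are occupancy measures of unknown dynamics, and the horizon factor disappears.

Several techniques are borrowed. The lower bound is inspired by the reconstruction thresholds of Dinur and Nissim [11]. It uses lazy updates as in Hardt and Rothblum [12] and a description-length argument as in [13]. The elimination algorithm follows the optimistic scheme of Jiang et al. [14], combined with tensor powers as in Alon [15] and Barvinok [16]. The gradient estimator is that of [17]. The standard efficient tools, barycentric spanners [18] and approximately convex minimization [19], give a factor $m$ in place of the $\sqrt m$ in Theorem 3.

**Notations.** Throughout, $H=1/(1-\gamma)\ge2$, the integer $m\ge 2$ is an upper bound on $|\mathcal S||\mathcal A|$, and
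$$\ell=\lceil\log_2(2mH)\rceil .$$
Functions on $\mathcal S\times\mathcal A$ are vectors in $\mathbb R^m$, padded with zeros if necessary. The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants.

## 2. Framework of black-box conversion

### 2.1 Background: value-based and policy-based guarantees

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$. The *loss* of a stationary policy $\pi$ is $\max_s(V^\star(s)-V^\pi(s))$.

Following [1, Definitions 2 and 3], an algorithm has a value-based guarantee if $T(\epsilon,\delta)$ samples give $\|\hat Q-Q^\star\|_\infty\le\epsilon$ with probability at least $1-2\delta$. It has a policy-based guarantee if they give a policy of loss at most $\epsilon$ with that probability.

Define the occupancy measures and the action gaps by
$$d^\pi_s(s',a)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s',a_t=a\mid s_0=s),\qquad g(s,a)=V^\star(s)-Q^\star(s,a).$$
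Then $\|d^\pi_s\|_1=H$. Summing $g=V^\star-r-\gamma PV^\star$ along trajectories gives
$$V^\pi(s)=\langle d^\pi_s,r\rangle,\qquad V^\star(s)-V^\pi(s)=\langle d^\pi_s,g\rangle. \tag{1}$$

### 2.2 Conversions

A *mask* $U$ assigns a nonempty set $U(s)\subseteq\mathcal A$ to each state. A *$U$-policy* is a deterministic policy that uses only these actions.

**Definition 1 (Variants and oracles).** A *variant* of $\mathcal M$ has the same states, transitions and discount factor. Its actions are restricted by a mask $U$, and its reward is $r+b$ or $b$ for a chosen $b\in[-2,2]^m$. Given a variant, an *$\epsilon$-oracle* returns $\hat Q$ within $\epsilon$ of its optimal Q-function at every permitted pair. The errors are otherwise arbitrary and may depend on earlier calls.

We write $\hat V(s)=\max_{a\in U(s)}\hat Q(s,a)$, which is within $\epsilon$ of the variant's optimal value. A mask with one action per state evaluates a deterministic policy.

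**Definition 2 (Conversion).** A *conversion* is a possibly randomized procedure that knows $\mathcal S,\mathcal A,\gamma,\epsilon$. It adaptively makes at most $q$ oracle calls and draws at most $N$ transitions at pairs of its choice. It then outputs a stationary policy.

A simulator for $\mathcal M$ also simulates all its variants, so a value-based subroutine can be run on them unchanged. Our algorithms use $N=0$.

### 2.3 An example: the maintenance problem

There are working states $1,\dots,n$, a broken state $0$, and actions $\pm1$. The reward is $1$ in working states and $0$ in the broken state. Fix $\eta\in(0,1/2]$ and $\sigma\in\{\pm1\}^n$, and let $p_0=1/(2H)$.

From a working state $i$, action $a$ leads to state $0$ with probability $p_0(1-\eta a\sigma_i)$, and otherwise to a uniformly chosen working state. State $0$ leads to a uniformly chosen working state with probability $p_0$, and otherwise to itself. Call this MDP $\mathcal M_\sigma$.

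For a stationary policy with mean action $\bar a_i$ at $i$, put $\chi=\frac1n\sum_i\sigma_i\bar a_i$. Averaging its Bellman equations shows that its mean value over the working states is
$$\frac{H}{1+\beta(1-\eta\chi)},\qquad \beta=\frac{\gamma}{2+\gamma}\in[1/5,1/3].$$
Comparison with $\chi=1$ gives
$$\frac1n\sum_{i=1}^n\big(V^\star(i)-V^\pi(i)\big)\ \ge\ \frac{H\eta(1-\chi)}{10}. \tag{2}$$

## 3. Limits of conversion

**Theorem 1 (Lower bound).** *Let $m\ge100$, $q\ge2$, $N\ge0$ and $0<\epsilon\le1$. For every conversion, there are a maintenance problem with at most $m$ state-action pairs and an $\epsilon$-oracle for which, with probability greater than $1/2$, the loss is at least*
$$c\,\min\left\{H\epsilon,\ \ \epsilon\Big(1+\sqrt{\frac m{\log q}}\Big),\ \ \sqrt{\frac{mH^3}{N}}\right\}. \tag{3}$$
*The last term is infinite if $N=0$. Moreover:*

1. *If $q\le cm/\log H$, the middle term can be deleted.*
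2. *If $N=0$, the oracle can be taken deterministic and without memory.*

**Remark 1.** Up to logarithms, the third term is the loss achievable from $N$ samples with no oracle [6]. The first term is the greedy loss. Section 5 attains the middle term.

## 4. Naive conversions and measurement techniques

### 4.1 Naive conversions and their issue

**Lemma 1.** *One call suffices for loss $2H\epsilon$. Also, $m+1$ calls suffice for loss $(2|\mathcal S|+2)\epsilon\le4m\epsilon$.*

*Proof.* An action maximizing $\hat Q(s,\cdot)$ has gap at most $2\epsilon$, so (1) gives the first claim.

For the second, make one call on $\mathcal M$ and then visit the states in turn. At each state, try every restriction to a single action. Keep one for which $\hat V$ drops by at most $2\epsilon$ at every state. Such a restriction exists, because fixing an optimal action changes no optimal value. The total drop is at most $2|\mathcal S|\epsilon$, and the first and last estimates each contribute an error $\epsilon$. ∎

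Both rules make decisions one at a time, so the errors add up over time or over states. To do better, we estimate all the gaps jointly.

### 4.2 Measuring the gaps

**Step A.** Call the oracle on $\mathcal M$, and reserve the symbols $\hat Q,\hat V$ for this answer. Set
$$U(s)=\{a:\hat Q(s,a)\ge\hat V(s)-2\epsilon\}.$$
This mask contains every optimal action, and $0\le g\le4\epsilon$ on it. From now on only $U$-policies are considered, and we reset $g$ to zero outside $U$.

**Step B.** To *measure* a $U$-policy $\pi$, first evaluate it with one call and subtract the result from $\hat V$. By (1), this gives numbers $y^\pi_s$ with
$$|y^\pi_s-\langle d^\pi_s,g\rangle|\le2\epsilon\qquad(s\in\mathcal S).$$
Then estimate its occupancy measures by the following lemma.

**Lemma 2.** *Let $1\le k\le m$ be an integer and $\epsilon\le\sqrt{k/(8m)}$. For any deterministic $\pi$, at most $(4m/k)^k$ calls give vectors $\hat d^\pi_s$, $s\in\mathcal S$, with $\|\hat d^\pi_s\|_1\le H$ and $\|\hat d^\pi_s-d^\pi_s\|_1\le1$.*

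**Step C.** Call $x\in[0,4\epsilon]^m$ *consistent* with a measurement $(\hat d,y)=(\hat d^\pi_s,y^\pi_s)$ if $|\langle\hat d,x\rangle-y|\le6\epsilon$. The true vector $g$ is always consistent. By the triangle inequality, every consistent $x$ satisfies
$$|\langle d^\pi_s,x-g\rangle|\le12\epsilon,\qquad|\langle\hat d,x-g\rangle|\le12\epsilon. \tag{4}$$

## 5. Algorithms without the horizon factor

### 5.1 Conversion by elimination

The first algorithm guesses a gap vector, and tests a policy that would be optimal if the guess were right.

> **Algorithm 1: V2P-E($k$)**
>
> Set $D=\binom{m+k-1}{k}$ and $\kappa=(5Dk\ell)^{1/(2k)}$. Perform Step A. For $j=1,2,\dots$:
>
> 1. Choose $x_j\in[0,4\epsilon]^m$ consistent with all stored measurements, together with a $U$-policy $\pi_j$, such that $x_j(s,\pi_j(s))=0$ for every $s$.
> 2. Measure $\pi_j$. If $\max_s y^{\pi_j}_s\le(12\kappa+2)\epsilon$, return $\pi_j$.
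> 3. Otherwise store the measurement at a maximizing state $s_j$.

Line 1 is always feasible, since $g$ and an optimal policy qualify.

**Theorem 2 (Accuracy and complexity of V2P-E).** *Let $1\le k\le m$ and $\epsilon\le\sqrt{k/(8m)}$. Against any $\epsilon$-oracle, V2P-E($k$) makes at most $\ell(16m/k)^{2k}$ calls and returns a policy of loss at most*
$$70\,\epsilon\,\sqrt{m/k}\;\ell^{1/(2k)}.$$

Let $\Delta^\star$ be the infimum of the losses that a conversion with $q$ calls and $N=0$ can guarantee with probability at least $1/2$, over all MDPs with at most $m$ pairs and all $\epsilon$-oracles.

**Corollary 1 (The price of conversion).** *If $m\ge100$, $\epsilon\le1/\sqrt{8m}$ and $q\ge256m^2\ell$, then*
$$c\ \le\ \frac{\Delta^\star}{\epsilon\,\min\{H,\ 1+\sqrt{m/\log q}\}}\ \le\ C\ell .$$

*Proof.* The lower bound is Theorem 1. For the upper bound, take the largest $k\le m$ with $\ell(16m/k)^{2k}\le q$. Either $k=m$ or $\log q\le Ck\ell$. Use the better of Theorem 2 and the greedy rule. ∎

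### 5.2 Conversion by smoothing

Line 1 of Algorithm 1 is nonconvex. The next algorithm drops the requirement that $x$ vanish along a policy, which leaves a linear feasibility problem.

A consistent $x$ may then badly overestimate the gaps along an optimal policy that has never been measured. The oracle sees this error, because its maximization ranges over that policy too. Perturbing the reward lets us recover a direction in which the measurements are incomplete.

A *planner with loss $L$* takes a mask $U$ and a known reward $b\in[-1,1]^m$. Using the oracle, it returns a $U$-policy $\mathrm{Plan}(U,b)$ whose loss in that variant is at most $L$. Lemma 1 supplies a planner with $L=4m\epsilon$.

> **Algorithm 2: V2P-S(Plan)**
>
> Set $\rho=25\sqrt{m\ell}$, $K=L+2$ and $R=18m^2\rho^2$. Perform Step A. All measurements use $k=1$. Repeat:
>
> 1. Let $\Lambda=I+\sum\hat d\hat d^{\top}$, summed over the stored measurements. Find $x\in[0,4\epsilon]^m$ consistent with all of them.
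> 2. Compute and measure $\pi=\mathrm{Plan}(U,-x/(4\epsilon))$. If $\max_sy^\pi_s\le8\rho K\epsilon$, return $\pi$.
> 3. For $t=1,\dots,R$, draw $\xi_t$ uniformly from the sphere of radius $\sqrt m$. Obtain $\hat V_t$ for the mask $U$ and reward $r+x+\epsilon\Lambda^{-1/2}\xi_t$. Set $F_t=\max_s(\hat V_t(s)-\hat V(s))/\epsilon$.
> 4. Set $\hat v=\frac1R\sum_tF_t\xi_t$. For each nonzero $u\in\{\xi_1,\dots,\xi_R,\hat v\}$, compute and measure $\mathrm{Plan}(U,\Lambda^{-1/2}u/\|u\|)$.
> 5. If any measurement from this round has $\|\Lambda^{-1/2}\hat d\|\ge1$, store one such measurement.

Algorithm 2 is itself a planner when $r$ is replaced by a known reward, so it can be nested. Depth $0$ means the second rule of Lemma 1. Depth $j$ means Algorithm 2 with the depth $j-1$ planner.

We count as one *step* an oracle call, a draw from the sphere, or a linear feasibility or linear algebra problem of size polynomial in $m\ell$.

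**Theorem 3 (Accuracy and complexity of V2P-S).** *Suppose $\theta:=225\,\epsilon\sqrt{m\ell}\le1/2$, and let*
$$j=\Big\lceil\frac{\log m}{2\log(1/\theta)}\Big\rceil.$$
*Against any $\epsilon$-oracle, V2P-S of depth $j$ returns a policy of loss at most $5\theta$, in an expected $(m\ell)^{O(j)}$ steps.*

The number of steps is polynomial in $m$ and $\log H$ if $\theta\le m^{-a}$ for a fixed $a>0$. It is quasi-polynomial for all $\theta\le1/2$. Depth one suffices when $\theta\le m^{-1/2}$.

## 6. Applications to learning mean-field games

Each iteration of the framework in [1] solves the MDP $\mathcal M_{\mathcal L}$ obtained by freezing the population distribution $\mathcal L$. Theorem 2 gives a converse to [1, Lemma 3] for this step.

**Corollary 2.** *Suppose a subroutine has a value-based guarantee $T(\epsilon,\delta)$ valid for all variants of $\mathcal M_{\mathcal L}$. Then, for $\epsilon\le1$, it yields a policy-based guarantee with*
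$$q\;T\Big(\frac{\epsilon}{70\sqrt{m\ell}},\ \frac\delta q\Big)\ \text{ samples},\qquad q=256m^2\ell .$$

This follows from the case $k=1$ and a union bound over the calls. The conversion depends on the horizon only through $\ell$. It saves samples over the greedy rule only when $H$ is large compared with $m$. Its main use is for subroutines whose error cannot be reduced by further sampling.

The lower bound also holds within the assumptions of [1]. View $\mathcal M_\sigma$ as a game whose data do not depend on $\mathcal L$, and use the discrete metric. The best response is constant. Every pair leads to state $0$ with probability at least $1/(4H)$, so the population update contracts by $1-1/(4H)$. Hence the hypotheses of [1, Theorem 1] hold.

Theorem 1 therefore applies to every meta-algorithm that sees this game through a value-based subroutine and $N$ uses of the weak simulator of [1, Section 6]. The strong simulator of [1] returns exact distributions and so reveals $P$, and procedures that exploit this are not covered.

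Finally, the invariant distribution of any policy in $\mathcal M_\sigma$ is uniform on the working states and gives them mass at least $2/5$. Since the proof uses (2), the bound (3) also holds for the loss averaged over the population.

## 7. Proof of the main results

### 7.1 Proof of Theorem 1

Let $n=\lfloor m/2\rfloor-1\ge49$, and set
$$\Delta=\min\left\{\frac{H\epsilon}6,\ \frac\epsilon7\max\Big\{1,\sqrt{\frac{n}{50\log(2q+1)}}\Big\},\ \sqrt{\frac{nH^3}{50N}}\right\},\qquad\eta=\frac\Delta H,\qquad\alpha=\frac{\epsilon}{6\Delta}.$$
Then
$$3\eta\le\frac\epsilon2,\qquad\lfloor\alpha^{-2}\rfloor\log(2q+1)\le\frac n{50},\qquad\frac{N\eta^2}{H}\le\frac n{50}. \tag{5}$$
Draw $\sigma$ uniformly. We construct an oracle for which $\mathbb P(\chi>1/2)<1/2$. By (2), for some $\sigma$ the loss is then at least $\Delta/20$ with probability greater than $1/2$.

**Each call depends on one number.** The rewards of $\mathcal M_\sigma$ are known, so a call consists of a mask $U$ and a known reward $b$ with $\|b\|_\infty\le3$. Let $W$ be its optimal value averaged over the working states. The optimal value at state $0$ is $V_0(W)$, where
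$$V_0(w)=\frac{\max_{a\in U(0)}b(0,a)+\gamma p_0w}{1-\gamma+\gamma p_0}.$$
This function has slope in $[0,1]$ and maps $[-3H,3H]$ into itself.

Given a number $w$, define the *answer built from $w$* by
$$\hat Q(i,a)=b(i,a)+\gamma\big[(1-p_0)w+p_0V_0(w)\big],\qquad\hat Q(0,a)=b(0,a)+\gamma\big[p_0w+(1-p_0)V_0(w)\big].$$
Its error is at most $|w-W|+6H\eta p_0=|w-W|+3\eta$. It is therefore valid whenever $|w-W|\le\epsilon/2$.

For $\tau=\pm1$ and $\mu\in[-1,1]^n$, define
$$\varphi_i(\tau,w)=\max_{a\in U(i)}\big\{b(i,a)+\gamma w-\gamma p_0(1-\eta a\tau)(w-V_0(w))\big\},$$
$$\mathcal T_\mu(w)=\frac1n\sum_{i=1}^n\Big[\frac{1+\mu_i}2\varphi_i(1,w)+\frac{1-\mu_i}2\varphi_i(-1,w)\Big].$$
The map $\mathcal T_\mu$ is a $\gamma$-contraction of $[-3H,3H]$. Denote its fixed point by $W(\mu)$. The Bellman equation says that $W=W(\sigma)$.

At $w=W(\mu)$, put $f_i=(\varphi_i(1,w)-\varphi_i(-1,w))/(6\eta)$. Then $f\in[-1,1]^n$, and $f$ depends only on the call and on $\mu$. The contraction property gives
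$$|W(\sigma)-W(\mu)|\le H\,|\mathcal T_\sigma(w)-\mathcal T_\mu(w)|=\frac{3\Delta}n\,|\langle f,\sigma-\mu\rangle|. \tag{6}$$

**The oracle.** It keeps a vector $\mu$, initially zero. On a call, it proceeds as follows.

- If $|\langle f,\sigma-\mu\rangle|\le\alpha n$, it returns the answer built from $W(\mu)$. This is valid by (6).
- Otherwise it replaces $\mu$ by the projection of $\mu+\alpha\,\mathrm{sign}(\langle f,\sigma-\mu\rangle)f$ onto $[-1,1]^n$. It then recomputes $f$ and tests again.

Each update lowers $\|\sigma-\mu\|^2$ by at least $2\alpha^2n-\alpha^2n=\alpha^2n$. This quantity starts at $n$, so there are at most $\lfloor\alpha^{-2}\rfloor$ updates in total.

Call the list of signs used during a call its *message*. The calls and messages determine the answers. The whole sequence of messages is specified by the call index and sign of each update. It therefore takes at most $(2q+1)^{\lfloor\alpha^{-2}\rfloor}$ values.

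**Information.** Condition on the conversion's internal randomness, and apply the chain rule for mutual information to the transcript of messages and samples. The messages contribute at most the entropy of their sequence. Each sample contributes at most
$$\max_\pm\mathrm{KL}\big(\mathrm{Ber}(p_0(1\pm\eta))\,\big\|\,\mathrm{Ber}(p_0)\big)\le\frac{\eta^2p_0}{1-p_0}\le\frac{\eta^2}H .$$
By (5), the output satisfies $I(\sigma;\pi)\le n/25$.

If $\pi$ and $\sigma$ were independent, Hoeffding's inequality would give $\mathbb P(\chi>1/2)\le e^{-n/8}$. The data-processing inequality thus yields
$$I(\sigma;\pi)\ge\frac n8\,\mathbb P(\chi>1/2)-\log2 .$$
Since $n/16-\log2>n/25$, we conclude that $\mathbb P(\chi>1/2)<1/2$. This proves (3).

**Few calls.** Delete the middle term from the definition of $\Delta$. Let the oracle build its answer from $W(0)+\epsilon e$, where $e$ is an integer nearest to $(W(\sigma)-W(0))/\epsilon$. By (6), $|W(\sigma)-W(0)|\le H\epsilon/2$, so $e$ takes at most $H+2$ values. The same information bound holds if $q\log(H+2)\le n/50$. This proves claim 1, with a deterministic oracle that has no memory.

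**No memory.** Let $N=0$, with the original $\Delta$, and keep $\mu=0$ throughout. Return the answer built from $W(0)$ if $|\langle f,\sigma\rangle|\le\alpha n$, and the exact Q-function otherwise.

Consider the run in which every answer is built from $W(0)$. Its calls and output are independent of $\sigma$. If $\alpha>1$, the real run equals this run. Otherwise $\alpha^2n\ge50\log(2q+1)$, and the two runs differ with probability at most $2qe^{-\alpha^2n/2}\le1/4$. Hence $\mathbb P(\chi>1/2)\le1/4+e^{-n/8}<1/2$. This proves claim 2. ∎

### 7.2 Proof of Lemma 2

Choose a power of two $p$ with $m/k\le p<2m/k$. Split the coordinates into $k$ blocks of size $p$, padding with zeros. Let $Z$ consist of the vectors whose restriction to each block is plus or minus a row of a $p\times p$ Hadamard matrix. Then $|Z|\le(4m/k)^k$.

The rows are orthogonal and have norm $\sqrt p$. So for each block $B$ of a vector $e$, some signed row has inner product at least $\|e_B\|$ with $e_B$. Consequently,
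$$\max_{z\in Z}\langle z,e\rangle\ge\sum_B\|e_B\|\ge\|e\|_1/\sqrt p .$$

Evaluate $\pi$ under every reward $z\in Z$. For each $s$, choose a nonnegative vector $\hat d^\pi_s$ of total mass $H$ whose inner products with all $z\in Z$ are within $\epsilon$ of the answers at $s$. This linear system is feasible, since $d^\pi_s$ solves it. Then $\|\hat d^\pi_s-d^\pi_s\|_1\le2\epsilon\sqrt p\le1$. ∎

### 7.3 Proof of Theorem 2

We use the standard determinant argument in the following form.

**Lemma 3.** *Let $a_1,\dots,a_J\in\mathbb R^D$ have norm at most $B$, where $B\ge1$. Put $\Lambda_j=I+\sum_{i<j}a_ia_i^\top$. If $\|\Lambda_j^{-1/2}a_j\|\ge1$ for every $j$, then $J\le4D\log_2(2B)$.*

*Proof.* Each vector at least doubles the determinant. Comparing the determinant with the trace gives $2^J\le(1+JB^2/D)^D$. With $t=J/D$, this implies $2^t\le(1+t)B^2\le2^{1+t/2}B^2$. Hence $t\le2+4\log_2B$. ∎

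Suppose the first $J=4Dk\ell+1$ rounds of Algorithm 1 all fail to return. Note that $J\le\kappa^{2k}$. Write
$$d^{(j)}=d^{\pi_j}_{s_j},\qquad z_j=\frac{g-x_j}{12\epsilon},$$
so that $\|z_j\|\le\sqrt m$. Since $x_j$ vanishes along $\pi_j$, we have $\langle d^{(j)},x_j\rangle=0$. The failed test and (4) then give
$$\langle d^{(j)},z_j\rangle>\kappa,\qquad|\langle d^{(i)},z_j\rangle|\le1\quad(i<j).$$

In the $D$-dimensional space of symmetric $k$-tensors, set
$$a_j=(\sqrt m\,d^{(j)})^{\otimes k},\qquad b_j=(z_j/\sqrt m)^{\otimes k}.$$
Then $\|b_j\|\le1$, $|\langle a_i,b_j\rangle|\le1$ for $i<j$, and $\langle a_j,b_j\rangle>\kappa^k$. Thus $b_j^\top\Lambda_jb_j\le j\le\kappa^{2k}$. By Cauchy–Schwarz, $\|\Lambda_j^{-1/2}a_j\|\ge1$. Lemma 3 with $B=(\sqrt mH)^k$ gives $J\le4Dk\ell$, a contradiction.

The algorithm therefore stops within $5Dk\ell$ rounds, with loss at most $(12\kappa+4)\epsilon$. Since $D\le(2em/k)^k$ and $(5k)^{1/k}\le5$,
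$$\kappa\le\sqrt{10e\,m/k}\;\ell^{1/(2k)}.$$
This gives the stated loss. The number of calls is at most
$$1+5Dk\ell\,\big(1+(4m/k)^k\big)\le\ell(16m/k)^{2k}.\qquad∎$$

### 7.4 Proof of Theorem 3

The main point is that Algorithm 2 improves any planner.

**Lemma 4.** *Let $\theta\le1/2$, and let Plan have loss $L$. Then Algorithm 2 returns a policy of loss at most $\theta(L+2)$, after an expected $O(m\ell)$ rounds.*

*Proof.* The assumption gives $\epsilon\le1/\sqrt{8m}$ and $4\epsilon+\epsilon\sqrt m\le1$. Since $\Lambda\succeq I$, every bonus in line 3 and every reward passed to Plan lies in $[-1,1]^m$. Any returned policy has loss at most
$$(8\rho K+2)\epsilon\le9\rho K\epsilon=\theta(L+2).$$

By Lemma 3, at most $4m\ell$ measurements are ever stored. It suffices to show that a round which does not return stores a measurement with conditional probability at least $1/2$.

**Set-up.** Fix such a round, and define
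$$z=\frac{\Lambda^{1/2}(x-g)}\epsilon,\qquad\mathcal D=\{\Lambda^{-1/2}d^{\pi'}_s:\ \pi'\text{ a $U$-policy},\ s\in\mathcal S\},\qquad h(w)=\max_{d\in\mathcal D}\langle d,w\rangle .$$
By (4),
$$\|z\|^2\le16m+144\cdot4m\ell\le\rho^2 .$$
By (1), the optimal value at $s$ in line 3 exceeds $V^\star(s)$ by $\epsilon\max_{\pi'}\langle\Lambda^{-1/2}d^{\pi'}_s,z+\xi_t\rangle$. Hence
$$|F_t-h(z+\xi_t)|\le2. \tag{7}$$

Call a policy $\pi'$ *informative* if $\|\Lambda^{-1/2}d^{\pi'}_s\|\ge2$ for some $s$. By Lemma 2, measuring an informative policy forces line 5 to store a measurement. The planner's guarantee gives
$$\|u\|=1\ \text{ and }\ h(u)\ge K\quad\Longrightarrow\quad\mathrm{Plan}(U,\Lambda^{-1/2}u)\text{ is informative}, \tag{8}$$
because that policy has value at least $K-L=2$ at some state.

We may assume that the policy $\pi$ of line 2 is not informative. For an optimal $U$-policy $\pi^\star$ we have $\langle d^{\pi^\star}_s,g\rangle=0$, and so
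$$\langle d^\pi_s,g\rangle=\langle d^\pi_s,x\rangle+\langle d^\pi_s,g-x\rangle\le\langle d^{\pi^\star}_s,x-g\rangle+4L\epsilon+2\rho\epsilon\le\epsilon\,\big(h(z)+4L+2\rho\big).$$
Since the test in line 2 failed, it follows that
$$h(z)\ge8\rho K-2-4L-2\rho\ge6\rho K. \tag{9}$$

Let $\xi$ be uniform on the sphere of radius $\sqrt m$, and put $p=\mathbb P(h(\xi)\ge K\sqrt m)$.

**Case 1: $p\ge1/(16\sqrt m)$.** With probability at least $1/2$, some $\xi_t$ satisfies $h(\xi_t/\sqrt m)\ge K$. Then (8) applies.

**Case 2: $p<1/(16\sqrt m)$.** For any vector $d$, we have $\mathbb E\langle d,\xi\rangle^2=\|d\|^2$ and $\mathbb E\langle d,\xi\rangle^4\le3\|d\|^4$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P\big(\langle d,\xi\rangle\ge\|d\|/2\big)\ge3/32>p.$$
Consequently,
$$\max_{d\in\mathcal D}\|d\|\le2K\sqrt m,\qquad\mathbb Eh(\xi)\le K\sqrt m+2Kmp\le2K\sqrt m. \tag{10}$$

Let $\zeta$ be uniform in the ball of radius $\sqrt m$. By homogeneity, $\mathbb Eh(\zeta)\le2K\sqrt m$ as well. By the divergence theorem,
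$$v:=\mathbb E\big[h(z+\xi)\,\xi\big]=\mathbb E\,\nabla h(z+\zeta).$$
Almost everywhere, $\nabla h(w)\in\mathcal D$ and $\langle\nabla h(w),w\rangle=h(w)$. Thus $v$ lies in the convex hull of $\mathcal D$, and $h(u)\ge\langle v,u\rangle$ for every $u$. Moreover, Jensen's inequality and (9) give
$$\langle v,z\rangle=\mathbb E\big[h(z+\zeta)-\langle\nabla h(z+\zeta),\zeta\rangle\big]\ge h(z)-\mathbb Eh(\zeta)\ge5\rho K .$$
Since $\|z\|\le\rho$, we obtain $\|v\|\ge5K$.

It remains to compare $\hat v$ with $v$. Every unit vector $u$ satisfies $\mathbb E|\langle u,\xi\rangle|\le1$. By (7), the mean of $F_t\xi_t$ given the past is therefore within $2\le K$ of $v$, however the oracle chooses its errors. In particular, this bias does not grow with the dimension.

By (7) and (10), $|F_t|\le2K\sqrt m(\rho+\sqrt m)+2\le3K\sqrt m\rho$. So the martingale part of $\hat v$ has mean square at most $9K^2m^2\rho^2/R=K^2/2$. With probability at least $1/2$, it follows that $\|\hat v-v\|\le2K$. On this event $\|\hat v\|\ge3K$, and
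$$h\big(\hat v/\|\hat v\|\big)\ge\big\langle v,\hat v/\|\hat v\|\big\rangle\ge\|\hat v\|-2K\ge K .$$
Again (8) applies. ∎

To finish the proof of Theorem 3, observe that Algorithm 2 uses $r$ only through calls with reward $r+b$, where $\|b\|_\infty\le1$. Hence Lemma 4 holds unchanged when $\mathcal M$ is replaced by a variant with a known reward in $[-1,1]^m$. All nested calls remain within Definition 1.

The losses at successive depths satisfy $L_0=4m\epsilon\le\theta\sqrt m$ and $L_{i+1}=\theta(L_i+2)$. By the choice of $j$,
$$L_j\le\theta^{j+1}\sqrt m+4\theta\le5\theta.$$
Each level uses an expected $(m\ell)^{O(1)}$ steps and invocations of the level below. These bounds hold conditionally on any past, so the expected total is $(m\ell)^{O(j)}$. ∎

## 8. Extension: nearly linearly many calls

Theorem 1 shows that $cm/\log H$ calls cannot improve on the greedy rule, while Corollary 1 starts at about $m^2$ calls. For small $\epsilon$, this gap closes up to logarithms.

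**Proposition 1.** *If $\epsilon\le1/(8|\mathcal S|H^2)$, then $6m\ell$ calls suffice for loss $70\epsilon\sqrt{m\ell}$.*

*Proof.* Evaluate each constant policy $a$ under the indicator reward of each state. These calls, at most $m$ in number, give every entry of $G_a=(I-\gamma P_a)^{-1}$ within $\epsilon$. Choose stochastic matrices $\hat P_a$ whose resolvents $\hat G_a$ also match the answers within $\epsilon$. In the maximum row-sum norm,
$$\gamma\|\hat P_a-P_a\|_\infty=\|G_a^{-1}(\hat G_a-G_a)\hat G_a^{-1}\|_\infty\le8|\mathcal S|\epsilon .$$
By the resolvent identity, all occupancy measures of $\hat P$ are within $8|\mathcal S|H^2\epsilon\le1$ of the true ones in $\|\cdot\|_1$. They can replace Lemma 2. Algorithm 1 with $k=1$ then needs one call per round, for at most $4m\ell+1$ rounds. ∎

The bounds in this paper are tight in the number of state-action pairs. They do not determine the separate dependence on $|\mathcal S|$ and $|\mathcal A|$, since the lower bound uses two actions. It also remains open whether Theorem 3 can be made polynomial for constant $\theta$.
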